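\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\e}{\bm e}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[Undecidability of Markovian Darboux transformations]{The existence of Markovian
Darboux transformations is undecidable for quasi-birth-and-death processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

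\begin{document}

\begin{abstract}
Arcia-Manoleskos and Dom\'inguez de la Iglesia determined explicitly which LU and UL
factorizations of a birth--death generator give another generator when the factors are
reversed, and proposed an extension to quasi-birth-and-death (QBD) processes. We show
that no effective extension covers all QBD processes. For a fixed, large number of
phases, it is undecidable whether a QBD generator has a block LU factorization whose
Darboux transform is a generator. This holds already for level-independent, reversible,
positive recurrent processes with rational rates and nonsingular, entrywise positive
off-diagonal blocks. No computable function bounds the level at which positivity must
fail. For UL factorizations we prove that the existence of an irreducible nonconservative
transformed generator is undecidable. We also give a two-phase process none of whose LU
transforms is a generator, and a level-independent process for which such transforms
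exist but are never eventually periodic in the level.

\smallskip
\noindent\textbf{Keywords:} quasi-birth-and-death processes, block LU factorizations,
Darboux transformations, simplicial cones, undecidability.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} 60J27, 15B48, 03D35, 42C05.
\end{abstract}

\maketitle

\section{Introduction}

A quasi-birth-and-death (QBD) process is a Markov chain whose state consists of a
\emph{level} in $\mathbb N_0$, which changes by at most one at each jump, and one of $d$
\emph{phases}. These processes are a standard model for queues in a changing environment
\cite{LR}. Their generators are block tridiagonal, and in the reversible case with
nonsingular off-diagonal blocks they have a Karlin--McGregor representation in terms of
matrix-valued orthogonal polynomials \cite{DR}.

\smallskip

Our starting point is the paper \cite{AD} of Arcia-Manoleskos and Dom\'inguez de la
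Iglesia, which treats $d=1$. They write a birth--death generator as a product of two
bidiagonal matrices and ask when the reversed product, the \emph{Darboux transform}, is
also a generator. Under a determinacy assumption, which holds for bounded rates, their
answer is complete. An admissible LU factorization always exists, and the absorption rate
of the transform ranges over an explicit interval \cite[Section~3]{AD}. The admissible UL
factorizations are described by two explicit series \cite[Section~4]{AD}. Further scalar
examples appear in \cite{AD2}. The extension to QBD processes is proposed in
\cite[Section~6]{AD}.

\smallskip

Here we prove that, for QBD processes, no algorithm can play the role of these criteria.
This is so even for the closest analogues of the $M/M/1$ queue, which are described by
four rational matrices and have a Karlin--McGregor representation.

\smallskip

The closest earlier work is that of Gr\"unbaum and de la Iglesia \cite{GdI2}, who carried
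their discrete-time stochastic factorizations \cite{GdI1} over to QBD chains. They
observed that the factors depend on a free sequence of invertible matrices, noted that
little can be said in general about choosing it so as to obtain nonnegative entries, and
made a suitable choice in an example. Ma\~nas \cite{Man} studies positive scalar
bidiagonal factorizations for banded Markov processes by means of total nonnegativity.
Several related hardness results are known. Protasov \cite{Pro} proved that the existence
of a common invariant convex cone for a family of matrices is undecidable. That result does
not apply here, since our cones must be simplicial, and the existence of a common
invariant simplicial cone is decidable by Tarski's theorem \cite{Tar}. Correcting the
signs of a quantum Hamiltonian by local changes of basis is NP-hard \cite{MLH}, and
stability is undecidable for constrained random walks in orthants of arbitrary dimension
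\cite{Gam}. Our processes have only one unbounded coordinate, and their stability is
evident from the construction.

\smallskip

Two features separate the block case from the scalar one.
\begin{itemize}[leftmargin=0.25in]
\item An LU transform is determined only up to a change of basis at every level. For
$d=1$ the signs of its entries depend on one sign per level. For $d>1$ they depend on one
simplicial cone per level, and positivity ties each cone to the next. We show that these
ties can simulate a computation.
\item The Darboux step conjugates the block of upward rates by a matrix that may be far
from orthogonal. Entries that are negligible before the step can be dominant after it.
This lets us hide the simulation inside a generator all of whose permitted transitions
have positive rate.
\end{itemize}

\smallskip

We call a generator \emph{tame} if it is level-independent and reversible, its rates are
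rational, every transition within a level or to an adjacent level has positive rate, and
its off-diagonal blocks are nonsingular. Our results are as follows.
\begin{itemize}[leftmargin=0.25in]
\item There is a fixed $d$ for which it is undecidable whether a tame, conservative,
positive recurrent generator with $d$ phases has an LU transform that is a generator
(Theorem~\ref{thmLU}). The conclusion is the same if we ask only for nonnegative
off-diagonal entries, or if we ask for an irreducible, conservative, reversible generator.
\item For this $d$, the number of levels on which positivity can be achieved, when finite,
has no computable bound (Corollary~\ref{cordepth}).
\item For this $d$, it is undecidable whether a tame generator has a UL transform that is
an irreducible nonconservative generator (Theorem~\ref{thmUL}).
\item The LU existence statement of \cite{AD} fails already for $d=2$
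(Proposition~\ref{proptwo}). There is also a tame generator that has LU transforms which
are generators, none of them eventually periodic in the level
(Proposition~\ref{propaper}).
\end{itemize}

\smallskip

Several ingredients come from elsewhere. The passage from Hooper's theorem \cite{Hoo} to
piecewise affine dynamics follows Blondel et al.\ \cite{BBKPT}; we add an interpreter to
keep the size fixed. The idea that nonnegativity constraints can encode polynomial systems
appears in Shitov's universality theorem \cite{Shi}, with a different construction. We
also use an orthogonal matrix of the type introduced by Soules \cite{Sou} and Kari's
aperiodic interval map \cite{Kar}.

\smallskip

Section~\ref{sec2} fixes the notation and states the undecidable problem that we use.
Section~\ref{sec3} encodes it by cones. Sections~\ref{sec4} and~\ref{sec5} treat the LU
and UL factorizations. Section~\ref{sec6} contains the examples, and Section~\ref{sec7}
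lists what remains open.

\section{Preliminaries}\label{sec2}

Inequalities between matrices are entrywise, $\|\cdot\|$ is the Euclidean operator norm,
and $\e$ is the vector of ones of the appropriate size. A real matrix is \emph{Metzler} if
its off-diagonal entries are nonnegative. A \emph{QBD generator} with $d$ phases is a
Metzler matrix
\[
\cA=\begin{pmatrix}
B_0&A_0&&\\ C_1&B_1&A_1&\\ &\ddots&\ddots&\ddots
\end{pmatrix}
\]
with $d\times d$ blocks, whose row sums are nonpositive at level $0$ and zero at all other
levels. It is \emph{conservative} if $\cA\e=0$, and \emph{reversible} if it satisfies
detailed balance with respect to a positive measure. It is \emph{level-independent} if
$A_n=A$ for $n\ge0$ and $B_n=B$, $C_n=C$ for $n\ge1$. Thus a tame generator is given by
rational matrices $A,B,C,B_0$, where $A,C>0$ are nonsingular and the off-diagonal entries
of $B,B_0$ are positive.

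A \emph{truncation} is the restriction to the levels $0,\ldots,l$. We use standard facts
about M-matrices \cite{BP}. A symmetric positive definite matrix with nonpositive
off-diagonal entries is a nonsingular M-matrix, and so is minus a truncation of an
irreducible QBD generator. A nonsingular M-matrix has positive diagonal and a nonnegative
inverse, which is positive in the irreducible case. Its Schur complements are again
nonsingular M-matrices.

Let $\cA_L$ and $\cA_U$ be lower and upper block bidiagonal matrices with arbitrary real
$d\times d$ blocks. If $\cA=\cA_L\cA_U$, we call $\cA_U\cA_L$ an \emph{LU transform} of
$\cA$. If $\cA=\cA_U\cA_L$, we call $\cA_L\cA_U$ a \emph{UL transform}. As in \cite{AD},
no sign condition is imposed on the factors.

\begin{lemma}\label{lemgauge}
Suppose that $\cA=\cA_L\cA_U$ and that the diagonal blocks of both factors are invertible.
Then the LU transforms of $\cA$ are exactly the matrices $\cS^{-1}\cA_U\cA_L\cS$, where
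$\cS=\diag(S_0,S_1,\ldots)$ and each $S_n$ is real and invertible.
\end{lemma}

\begin{proof}
The factors $\cA_L\cS$ and $\cS^{-1}\cA_U$ give these matrices. Conversely, let
$\cA=\cA_L'\cA_U'$. A truncation of a lower--upper product is the product of the
truncations, so all the truncated factors are invertible. On each truncation,
$\cA_L^{-1}\cA_L'=\cA_U(\cA_U')^{-1}$ is both lower and upper block triangular, hence
block diagonal.
\end{proof}

A \emph{simplicial cone} in a finite-dimensional real vector space is the set of
nonnegative combinations of a basis. We say that a matrix $M$ \emph{links} the cone $K$ to
the cone $K'$ if
\[
MK\subset K'\quad\text{and}\quad M^TK'\subset K.
\]
If $K,K'$ are generated by the columns of invertible matrices $S,S'$, this means that
$(S')^{-1}MS\ge0$ and $S^{-1}M^TS'\ge0$. A \emph{chain} for a family of matrices is a
sequence of simplicial cones $K_n$, indexed by an interval of integers, such that every
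matrix of the family links each $K_n$ to $K_{n+1}$.

\begin{lemma}\label{lemproj}
If $K$ is simplicial and $E$ is a projection with $EK\subset K$, then $EK$ is a simplicial
cone in the range of $E$.
\end{lemma}

\begin{proof}
The cone $EK=K\cap\operatorname{ran}E$ is closed, and $K$ defines a lattice order. For
$x,y\in\operatorname{ran}E$, the vector $E(x\vee y)$ is an upper bound of $x$ and $y$. Any
upper bound $z\in\operatorname{ran}E$ satisfies $z=Ez\ge E(x\vee y)$ in this order. So
$\operatorname{ran}E$ is a vector lattice. By Yudin's theorem \cite[Chapter~3]{AT}, a
closed cone that makes a finite-dimensional space a lattice is simplicial.
\end{proof}

By a \emph{relation} we mean a union $R=R_1\cup\cdots\cup R_k$ of polytopes
\[
R_i=\{(\xi,\eta):L_{ij}(\xi,\eta)\ge0\text{ for all }j\}\subset[0,1]^m\times[0,1]^m,
\]
where the $L_{ij}$ are finitely many affine functions with rational coefficients. The
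\emph{format} of $R$ consists of $m$, $k$ and the number of these functions. A \emph{path}
is a sequence $(\xi_t)$ with $(\xi_t,\xi_{t+1})\in R$. The relation is \emph{immortal} if
it has arbitrarily long paths. By compactness it then has a path indexed by $\ZZ$.

Hooper's theorem \cite{Hoo} states that it is undecidable whether a given Turing machine
has a configuration, with arbitrary state and arbitrary infinite tape contents, from which
it never halts.

\begin{lemma}\label{lemhooper}
There is a format for which immortality of relations is undecidable.
\end{lemma}

\begin{proof}
Regard the tape as two infinite stacks, with the scanned symbol on top of the right one.
After adding intermediate states, a machine becomes a finite list of instructions
$(s,s',a,o)$. Such an instruction leads from state $s$ to state $s'$ and performs, with
the symbol $a$, one of four operations $o$: a push or a pop on the left or the right stack.
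A pop is allowed only if $a$ is on top. The existence of an infinite run is undecidable by
Hooper's theorem.

Label the states and the symbols by integers in $\{1,\ldots,n\}$, with $n\ge7$, and the
operations by $4,5,6,7$. Represent a finite or infinite word $a_1a_2\cdots$ by
$\sum_i2a_i(2n+1)^{-i}\in[0,1]$. Pushing $a$ is the map $y\mapsto(y+2a)/(2n+1)$, and
popping $a$ is its inverse, allowed when the result lies in $[0,1]$. The images of $[0,1]$
under the pushes are disjoint and omit $0$. Hence every $y\in[0,1]$ determines a finite or
infinite word, made of the symbols that can be popped in succession, and pushes and pops
act on this word in the usual way.

Write each instruction as the word $1^s2^{s'}3^a\,o$ and concatenate these words. Let $l$
be the length of the result and $c$ the rational number representing it. On points
$(y_1,y_2,y_3,z,u_1,u_2,u_3,\tau)\in[0,1]^8$ allow the following eleven moves, in which
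unmentioned coordinates are unchanged and the result must lie in $[0,1]^8$.
\begin{enumerate}[label=(\roman*),leftmargin=0.4in]
\item For $i=1,2,3$: pop $i$ from $y_3$, add $1/n$ to $u_i$, and add $1/l$ to $\tau$.
\item For $o=4,\ldots,7$: pop $o$ from $y_3$, set $u=0$, and add $1/l$ to $\tau$.
\item For $o=4,\ldots,7$: if $o$ can be popped from $y_3$ and $z=u_1$, apply the operation
$o$ with symbol $nu_3$ to the stacks $y_1,y_2$, set $z=u_2$, and reset $(y_3,u,\tau)$ to
$(c,0,0)$.
\end{enumerate}
Each move is a rational polytope, and the format does not depend on the machine.

Since $\tau\le1$, an infinite path contains infinitely many moves of type (iii). After the
first of them, whenever a letter $o$ is on top of $y_3$ we have $u=(s,s',a)/n$ for an
instruction $(s,s',a,o)$ of the list. So the later moves of type (iii) form an infinite
run, with state $nz$. If the stacks are finite words, we complete them arbitrarily.
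Conversely, an infinite run gives an infinite path: at each step, read the list up to the
required instruction and execute it.
\end{proof}

\section{Relations and chains of cones}\label{sec3}

Fix a relation $R$. We encode it first by a family of matrices and then by a single
matrix. In both cases arbitrary simplicial cones yield a path, whereas a path yields cones
with orthonormal generators.

\begin{proposition}\label{propfamily}
From $R$ one can compute rational $p\times p$ matrices $M_1,\ldots,M_r$ of norm at most
$1$, with $p$ and $r$ depending only on the format, such that:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.35in]
\item if the family has arbitrarily long chains, then $R$ is immortal;
\item if $R$ is immortal, there are orthogonal matrices $\Omega_t$, $t\in\ZZ$, with
$\Omega_t\e=\e$ and $\Omega_{t+1}^TM_i\Omega_t\ge0$ for all $i,t$.
\end{enumerate}
\end{proposition}

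\begin{proof}
\emph{Step 1: inequalities.} Put $q=2m+k$, and write points of $\RR^q$ as $x=(\xi,\eta,w)$
and $x'=(\xi',\eta',w')$. Consider two lists of functions of $(x,x')$, each affine in $x$
and in $x'$ separately, where the indices take all possible values:
\[
\mathcal F_0:\ \pm(x_j-x_j'),\quad w_1+\cdots+w_k-1,\quad w_iL_{ij}(\xi',\eta');
\qquad\quad
\mathcal F_1:\ \pm(\eta_j-\xi_j').
\]
If all members of $\mathcal F_0$ are nonnegative at $(x,x')$, then $x=x'$ and some $w_i$
is positive, so $(\xi,\eta)\in R$. The members of $\mathcal F_1$ are all nonnegative if and
only if $\eta=\xi'$.

\smallskip
\emph{Step 2: matrices.} Let $\Gamma=(\ZZ/3\ZZ)^s$, where $s$ is the least integer with
$3^s\ge2(q+s)+1$, $s\ge1$. Let $g_1,\ldots,g_s$ be its standard basis, and choose
$a_1,\ldots,a_q\in\Gamma$ such that the elements $0,\pm g_i,\pm a_j$ are all distinct. On
$W=\RR^\Gamma$ define the translations $(T_gu)(g')=u(g'-g)$ and the Fourier transform
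\[
\hat u(a)=\sum_{g\in\Gamma}u(g)\,\omega^{a\cdot g},\qquad\omega=e^{2\pi\mathrm i/3}.
\]
Then $\widehat{T_gu}(a)=\omega^{a\cdot g}\hat u(a)$. Also $\re\hat u(a)=c_a^Tu$, where
$c_a(g)=\re\omega^{a\cdot g}\in\{1,-\frac12\}$. On the hyperplane $W_1=\{u:\e^Tu=1\}$ put
\[
x(u)=(c_{a_1}^Tu,\ldots,c_{a_q}^Tu),\qquad\rho(u)=\sum_{i=1}^s(1-c_{g_i}^Tu).
\]
Let $\gamma$ be a rational upper bound for all $|f|$, $f\in\mathcal F_0\cup\mathcal F_1$,
on $[-1,1]^{2q}$. For each such $f$, homogenization gives a unique rational matrix $M_f$
with
\begin{equation}\label{Mf}
v^TM_fu=f\bigl(x(u),x(v)\bigr)+\gamma\bigl(\rho(u)+\rho(v)\bigr),\qquad u,v\in W_1.
\end{equation}
Define the lists
\[
\mathcal M_0:\ I,\quad T_{g_i},\quad\e(\e+2c_{g_i})^T,\quad M_f\ (f\in\mathcal F_0);
\qquad\quad
\mathcal M_1:\ \e\e^T,\quad M_f\ (f\in\mathcal F_1).
\]
The matrices $M_1,\ldots,M_r$ act on $W\oplus W$. They are
\begin{equation}\label{doubling}
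\begin{pmatrix}0&0\\M&0\end{pmatrix}\quad(M\in\mathcal M_0),\qquad
\begin{pmatrix}M&0\\0&0\end{pmatrix}\quad(M\in\mathcal M_1),
\end{equation}
multiplied by a positive rational number that makes their norms at most $1$.

\smallskip
\emph{Step 3: a single cone.} Suppose that every member of $\mathcal M_0$ links a
simplicial cone $K\subset W$ to itself. Then $\Gamma$ permutes the $|\Gamma|$ extreme rays
of $K$. For $g\ne0$, the matrix of $T_g$ in a basis generating $K$ is nonnegative and has
trace zero, so it fixes no ray. The action is free, hence transitive, and $K$ is generated
by the translates of one vector. These translates form a basis, so no Fourier coefficient
of the vector vanishes. We can therefore write
\[
K=\sigma\operatorname{cone}\{T_gu:g\in\Gamma\},\qquad u\in W_1,\quad\sigma=\pm1.
\]
By Parseval's identity, the basis dual to $(T_gu)$ is $(T_gu^*)$, where $u^*\in W_1$ has
Fourier transform $1/\overline{\hat u}$.

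The matrix $\e(\e+2c_{g_i})^T$ and its transpose preserve $K$. Writing them in the basis
$(T_gu)$, we find that both $z=\hat u(g_i)$ and $1/\bar z$ belong to
\[
\{z'\in\mathbb C:1+2\re(\omega^jz')\ge0\text{ for }j=0,1,2\},
\]
which is the triangle with vertices $1,\omega,\omega^2$. Thus $|z|=1$, and $z$ is a vertex.
Exactly one translate of $u$ therefore has $\hat u(g_i)=1$ for all $i$, and it is the only
translate on which $\rho$ vanishes. From now on $u$ denotes this translate, which we call
the \emph{marked vector} of $K$.

We have $\rho(u)=\rho(u^*)=0$. So for $f\in\mathcal F_0$, formula \eqref{Mf} gives
$0\le(u^*)^TM_fu=f(x(u),x(u^*))$. By Step 1,
\begin{equation}\label{marked}
x(u^*)=x(u)=(\xi,\eta,w)\quad\text{with}\quad(\xi,\eta)\in R.
\end{equation}

\smallskip
\emph{Step 4: proof of \textup{(a)}.} Take a chain for \eqref{doubling}. Every product
$M_i^TM_j$ preserves each of its cones, except possibly the last. Since $I\in\mathcal M_0$,
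these products include positive multiples of $I\oplus0$, $M\oplus0$ and $M^T\oplus0$ for
$M\in\mathcal M_0$. By Lemma~\ref{lemproj}, projecting onto the first summand gives
simplicial cones $K_t\subset W$. The members of $\mathcal M_0$ link $K_t$ to itself, and
those of $\mathcal M_1$ link $K_t$ to $K_{t+1}$.

Let $u_t$ and $\sigma_t$ be the marked vector and the sign of $K_t$. For
$M\in\mathcal M_1$ we have $\sigma_t\sigma_{t+1}(u_{t+1}^*)^TMu_t\ge0$. Taking $M=\e\e^T$
gives $\sigma_t=\sigma_{t+1}$. Taking $M=M_f$ and using \eqref{marked} then gives
$f(x(u_t),x(u_{t+1}))\ge0$ for $f\in\mathcal F_1$. Hence the $\xi$-components of the
vectors $x(u_t)$ form a path of $R$.

\smallskip
\emph{Step 5: proof of \textup{(b)}.} Given a path $(\xi_t)_{t\in\ZZ}$, put
$x_t=(\xi_t,\xi_{t+1},w_t)\in[0,1]^q$. Here $w_t$ is the $i$-th unit vector for some $i$
with $(\xi_t,\xi_{t+1})\in R_i$. Define $u_t\in W_1$ by
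\[
\hat u_t(\pm a_j)=x_{t,j}\pm\mathrm i\sqrt{1-x_{t,j}^2},\qquad
\hat u_t(a)=1\ \text{ for all other }a.
\]
Since $|\hat u_t|=1$, the matrix $\Lambda_t$ with columns $T_gu_t$ is orthogonal, and
$\Lambda_t\e=\e$. We claim that
\[
\Lambda_t^TM\Lambda_t\ge0\quad(M\in\mathcal M_0),\qquad
\Lambda_{t+1}^TM\Lambda_t\ge0\quad(M\in\mathcal M_1).
\]
For the matrices other than the $M_f$, all entries of these products are $0$, $1$ or $3$.
For $M_f$ we use \eqref{Mf}. The entry indexed by $(0,0)$ is $f(x_t,x_t)$ or
$f(x_t,x_{t+1})$, respectively, and is nonnegative. Every other entry is at least
$-\gamma+\frac32\gamma$, because $x(T_gu_t)\in[-1,1]^q$ and $\rho(T_gu_t)\ge\frac32$ for
$g\ne0$. This proves the claim, and $\Omega_t=\Lambda_t\oplus\Lambda_{t-1}$ satisfies (b).
\end{proof}

We now pack the family into one nonsingular matrix. Put $b=2r+2$ and $d=1+bp$, and let
\begin{equation}\label{range}
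0<\nu\le3,\qquad0<\varepsilon\le1/(p+1).
\end{equation}
Let $H$ be the matrix with $b\times b$ blocks of size $p$ whose only nonzero blocks are
\begin{equation}\label{HH}
\begin{gathered}
H_{j,j+1}=I\quad(1\le j<b,\ j\ne r+1),\qquad H_{r+1,r+2}=4I,\\
H_{i,i+r+2}=M_i\quad(1\le i\le r),\qquad H_{b,1}=\varepsilon(I+\e\e^T).
\end{gathered}
\end{equation}
Set $N=\nu\oplus H$, acting on $\RR^d=\RR\oplus(\RR^p)^b$. Moving the first block column
of $H$ to the end gives a block triangular matrix with invertible diagonal blocks, so $N$
is nonsingular. Let $E_0,E_1,\ldots,E_b$ be the coordinate projections onto the summands
of $\RR^d$. Let $\mathcal O$ be the group of orthogonal matrices that fix $\e$ and commute
with every $E_j$.

\begin{proposition}\label{propsingle}
For all $\nu,\varepsilon$ satisfying \eqref{range}:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.35in]
\item if $N$ has arbitrarily long chains, then $R$ is immortal;
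\item if $R$ is immortal, there are $V_n\in\mathcal O$, $n\in\ZZ$, with
$V_{n+1}^TNV_n\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $(K_n)$ be a chain for $N$. Each assertion below holds for all $n$ outside a
neighborhood of the ends of the chain, whose size depends only on $b$.

The block $4I$ is alone in its block row and in its block column. Deleting it from $N$
leaves a matrix of norm at most $3$, since the blocks $M_i$ and the remaining blocks of $H$
form two matrices of norm at most $1$. Therefore
\[
E_{r+1}=\lim_{j\to\infty}(NN^T/16)^j,
\]
and $E_{r+1}$ preserves $K_n$. From \eqref{HH} we also have
\[
NE_jN^T=E_{j-1}\quad(2\le j\le r+1),\qquad
N^TE_jN\in\{E_{j+1},16E_{j+1}\}\quad(r+1\le j<b).
\]
By induction, all of $E_1,\ldots,E_b$ preserve $K_n$.

By Lemma~\ref{lemproj}, $K_n^j=E_jK_n$ is a simplicial cone in $\RR^p$. Moreover $H_{ij}$
links $K_n^j$ to $K_{n+1}^i$. The blocks $H_{j,j+1}$ give $K_n^{j+1}=K_{n+1}^j$, so
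$K_n^j=K^1_{n+j-1}$. The block $H_{i,i+r+2}$ then shows that $M_i$ links $K^1_{n+i+r+1}$ to
$K^1_{n+i}$. Thus $K_n^1,K^1_{n-(r+1)},K^1_{n-2(r+1)},\ldots$ is a chain for
$M_1,\ldots,M_r$, and Proposition~\ref{propfamily}(a) applies.

(b) Take $\Omega_t$ from Proposition~\ref{propfamily}(b) and put
\[
V_n=1\oplus\bigoplus_{j=1}^b\Omega_{-\lfloor(n+j)/(r+1)\rfloor}.
\]
The nonzero blocks of $V_{n+1}^TNV_n$ are of the forms $\nu$, $I$, $4I$,
$\Omega_{t+1}^TM_i\Omega_t$ and $\varepsilon(\Omega_t^T\Omega_{t'}+\e\e^T)$. All are
nonnegative, the last because the entries of an orthogonal matrix are at least $-1$.
\end{proof}

\section{Block LU factorization and the Darboux transformation}\label{sec4}

We look for a tame generator having an LU transform with off-diagonal blocks $N$ and
$N^T$. Given $d\times d$ matrices $X=X^T$ and $Y$, put
\[
\cL=\begin{pmatrix}X&&\\-Y&X&\\&\ddots&\ddots\end{pmatrix}.
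\]
The symmetric matrix $\cL\cL^T$ has superdiagonal blocks $-XY^T$. Its diagonal blocks are
$X^2$ at level $0$ and $X^2+YY^T$ afterwards. The reversed product $\cL^T\cL$ has
superdiagonal blocks $-Y^TX$ and diagonal blocks $X^2+Y^TY$. If $Y^TX=N$, then
$XY^T=XNX^{-1}$. We will choose $X$ so that this conjugation makes $H$ negligible.

Let $e^{(0)},\ldots,e^{(d-1)}$ be the canonical basis of $\RR^d$, ordered so that the
ranges of $E_0,\ldots,E_b$ come in succession. Define $f_{d-1}=e^{(d-1)}$ and
$f_{j-1}=\frac35e^{(j-1)}+\frac45f_j$. Let $\Theta$ be the matrix with columns
\[
f_0,\qquad\tfrac45e^{(j-1)}-\tfrac35f_j\quad(1\le j<d).
\]
By induction, its first $j+1$ columns are an orthonormal basis of the space spanned by the
nonnegative orthonormal vectors $e^{(0)},\ldots,e^{(j-1)},f_j$. So $\Theta$ is a rational
orthogonal matrix with the properties used by Soules \cite{Sou}:
\begin{equation}\label{soules}
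\Theta e^{(0)}=f_0>0,\qquad\Theta(E_0+\cdots+E_j)\Theta^T\ge0\quad(0\le j\le b).
\end{equation}

\begin{proposition}\label{propfactors}
Let $\zeta\in\{2,\frac12\}$. From $R$ one can compute rational numbers $\nu,\varepsilon$
satisfying \eqref{range}, rational nonsingular matrices $X=X^T$ and $Y$, and a rational
vector $h$, such that:
\begin{enumerate}[leftmargin=0.35in]
\item $Y^TX=N$, $\ Y^Th=\zeta Xh$ and $\|X^{-1}Y\|<2\zeta$;
\item $\Theta h>0$ and $\Theta XY^T\Theta^T>0$;
\item $\Theta X^2\Theta^T$ and $\Theta(X^2+YY^T)\Theta^T$ have negative off-diagonal
entries;
\item $V^TX^2V$ and $V^T(X^2+Y^TY)V$ have negative off-diagonal entries for every
$V\in\mathcal O$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\kappa$ be a large integer; the $O$-terms refer to $\kappa\to\infty$. Put
$\varepsilon=\kappa^{-b}$ and
\[
X_0=\sum_{j=0}^b\kappa^jE_j,\qquad
Z_{ij}=\frac1{(X_0)_{ii}+(X_0)_{jj}}\quad(0\le i,j<d),\qquad
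X=X_0-\kappa^{-1}Z.
\]
Then $Z=O(1)$ and $X_0Z+ZX_0=\e\e^T$, so that
\begin{equation}\label{Xest}
XX_0^{-1}=I+O(\kappa^{-1}),\quad X^{-1}=E_0+O(\kappa^{-1}),\quad
X^2=X_0^2-\kappa^{-1}\e\e^T+O(\kappa^{-2}).
\end{equation}
Split off the first coordinate and define
\[
X^2=\begin{pmatrix}\alpha&v^T\\v&G\end{pmatrix},\qquad
z'=-(G-\zeta^{-1}H)^{-1}v,\qquad z=\begin{pmatrix}1\\z'\end{pmatrix},\qquad
\nu=\zeta(\alpha+v^Tz').
\]
Here $\alpha=1+O(\kappa^{-1})$, $v=O(\kappa^{-1})$, $G^{-1}=O(\kappa^{-2})$ and $H=O(1)$.
Hence $z'=O(\kappa^{-3})$ and $\nu=\zeta+O(\kappa^{-1})$, and \eqref{range} holds for
large $\kappa$. The definitions give $Nz=\zeta X^2z$. Finally put
\[
Y=X^{-1}N^T,\qquad h=Xz=\zeta^{-1}X^{-1}Nz.
\]
All these data are rational. The two identities in (1) are immediate. By \eqref{Xest}, $Y$
and $X^{-1}Y$ both equal $\zeta E_0+O(\kappa^{-1})$, which completes (1).

Conjugation by $X_0$ multiplies the block $(i,j)$ of $N$ by $\kappa^{i-j}$. All blocks in
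\eqref{HH} have $i<j$ except $H_{b,1}$, which is $O(\kappa^{-b})$ and is multiplied by
$\kappa^{b-1}$. Together with \eqref{Xest}, this gives
\[
XY^T=XNX^{-1}=\zeta E_0+O(\kappa^{-1}),\qquad h=e^{(0)}+O(\kappa^{-1}).
\]
Since $\Theta E_0\Theta^T=f_0f_0^T>0$, we obtain (2). Next,
\[
X_0^2=\kappa^{2b}I-\sum_{j=0}^{b-1}(\kappa^{2j+2}-\kappa^{2j})(E_0+\cdots+E_j).
\]
By \eqref{soules}, the off-diagonal entries of $\Theta X_0^2\Theta^T$ are at most those of
$-(\kappa^2-1)f_0f_0^T$. Both $X^2$ and $X^2+YY^T$ equal $X_0^2+O(1)$, so (3) follows.

For (4), put $F=X^2-X_0^2=O(\kappa^{-1})$. Since $X_0^{-2}=E_0+O(\kappa^{-2})$ and $E_0$
has rank one,
\[
X^{-2}=X_0^{-2}-X_0^{-2}F(I+X_0^{-2}F)^{-1}X_0^{-2}=cE_0+O(\kappa^{-2})
\]
for a scalar $c=c(\kappa)$. Hence $Y^TY=NX^{-2}N^T=c\nu^2E_0+O(\kappa^{-2})$. Conjugation
by $V\in\mathcal O$ fixes $X_0^2$, $E_0$ and $\e\e^T$. So each matrix in (4) is a diagonal
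matrix plus $-\kappa^{-1}\e\e^T+O(\kappa^{-2})$, uniformly in $V$.

Thus every sufficiently large $\kappa$ works. For a given $\kappa$, the requirements form
a first-order sentence about real numbers with rational coefficients, and such sentences
are decidable \cite{Tar}. A suitable $\kappa$ is found by trying $\kappa=2,3,\ldots$
\end{proof}

Put $\Delta=\diag(\Theta h)$ and $\mathcal D=\diag(\zeta^{-n}\Theta^T\Delta)_{n\ge0}$, and
define
\begin{equation}\label{AR}
\cA_{R,\zeta}=-\mathcal D^{-1}\cL\cL^T\mathcal D.
\end{equation}
This matrix is level-independent, with blocks
\begin{equation}\label{blocks}
\begin{aligned}
A&=\zeta^{-1}\Delta^{-1}\Theta XY^T\Theta^T\Delta,&
B&=-\Delta^{-1}\Theta(X^2+YY^T)\Theta^T\Delta,\\
C&=\zeta\,\Delta^{-1}\Theta YX\Theta^T\Delta,&
B_0&=-\Delta^{-1}\Theta X^2\Theta^T\Delta.
\end{aligned}
\end{equation}
Since $\mathcal D\e=(\zeta^{-n}h)_{n\ge0}$, property (1) gives $\cL^T\mathcal D\e=0$.
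Detailed balance holds for the measure $\pi(n,i)=\zeta^{-2n}(\Theta h)_i^2$. By (2) and
(3), $\cA_{R,\zeta}$ is therefore a conservative tame generator. For $\zeta=2$ the measure
$\pi$ is finite, so the process is positive recurrent.

\begin{theorem}\label{thmLU}
Let $R$ be a relation and $\cA=\cA_{R,2}$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.35in]
\item If $R$ is immortal, some LU transform of $\cA$ is an irreducible, conservative,
reversible QBD generator.
\item If $R$ is not immortal, there is an $l$ such that no LU transform of $\cA$ has a
Metzler truncation to the levels $0,\ldots,l$.
\end{enumerate}
Consequently, there is an integer $d$ for which the following problem is undecidable:
given a tame, conservative, positive recurrent generator with $d$ phases, determine
whether one of its LU transforms is a QBD generator.
\end{theorem}

\begin{proof}
By \eqref{AR} and Lemma~\ref{lemgauge}, the LU transforms of $\cA$ are the matrices
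$-\cS^{-1}\cL^T\cL\cS$. Their off-diagonal blocks are
\begin{equation}\label{hatblocks}
\widehat A_n=S_n^{-1}NS_{n+1},\qquad\widehat C_{n+1}=S_{n+1}^{-1}N^TS_n.
\end{equation}
Let $K_n$ be the cone generated by the columns of $S_n$. If the truncation to the levels
$0,\ldots,l$ is Metzler, then $K_l,K_{l-1},\ldots,K_0$ is a chain for $N$. So (b) follows
from Proposition~\ref{propsingle}(a).

For (a), take $S_n=V_{-n}$ from Proposition~\ref{propsingle}(b) and put
$\cJ=\cS^T\cL^T\cL\cS$. The blocks \eqref{hatblocks} are nonnegative and nonzero. By
Proposition~\ref{propfactors}(4), the diagonal blocks of $\cJ$ have negative off-diagonal
entries. Hence $-\cJ$ is symmetric and Metzler, and all its truncations are irreducible.

It remains to adjust the row sums. The truncations of $\cJ$ are positive definite because
$\cL$ is injective, so they have positive inverses. In the inverse of the truncation to
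the levels $0,\ldots,l$, take a column indexed by a state of level $l$, and normalize it to
be $1$ at a fixed state of level $0$. This is a positive vector $\phi_l$ with
$\cJ\phi_l=0$ on the levels below $l$. For adjacent states $x,y$ below level $l$, this
equation gives $|\cJ_{xy}|\phi_l(y)\le\cJ_{xx}\phi_l(x)$. So at each state the values
$\phi_l$ stay bounded away from $0$ and $\infty$ as $l\to\infty$. A subsequence converges
pointwise to a vector $\phi>0$ with $\cJ\phi=0$. Then $-\diag(\phi)^{-1}\cJ\diag(\phi)$ is
an LU transform with the required properties.

Finally, $\cA_{R,2}$ is computable from $R$, and its number of phases depends only on the
format of $R$. The last assertion follows from Lemma~\ref{lemhooper}.
\end{proof}

For a QBD generator $\cA$, let $\ell(\cA)$ be the supremum of the integers $l\ge0$ such
that some LU transform of $\cA$ is Metzler on its first $l$ levels.

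\begin{corollary}\label{cordepth}
For the $d$ of Theorem~\ref{thmLU}, no computable function of $(A,B,C,B_0)$ bounds
$\ell(\cA)$ from above on the tame generators with $d$ phases and $\ell(\cA)<\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thmLU}, $\ell(\cA_{R,2})=\infty$ if and only if $R$ is immortal. For a
given $l$, the inequality $\ell(\cA_{R,2})\ge l$ is a first-order sentence in the entries
of $S_0,\ldots,S_{l-1}$, so it is decidable \cite{Tar}. Testing it for one $l$ above a
computable bound would decide immortality.
\end{proof}

\begin{remark}
The spectral part of the scalar theory survives in these examples. Let $d\Psi$ be the
spectral matrix of $\cL\cL^T$ at level $0$. From
$(\cL\cL^T)^{j+1}=\cL(\cL^T\cL)^j\cL^T$ we see that the spectral matrix of $\cL^T\cL$ is the
Christoffel transform $X^{-1}\,x\,d\Psi(x)\,X^{-1}$. We even have an explicit
factorization with constant blocks. The whole difficulty lies in choosing bases in which
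the new recurrence coefficients are transition rates.
\end{remark}

\section{Block UL factorization and the Darboux transformation}\label{sec5}

A UL factorization has a free matrix parameter, which corresponds to $x_0+\tilde\mu_0$ in
\cite{AD}, so Lemma~\ref{lemgauge} has no direct analogue. In \cite[Section~4]{AD}, a
nonconservative transform forces $x_0+\tilde\mu_0$ to take its maximal value. We prove a
block version of this fact for our generators and then argue as before.

Apply Proposition~\ref{propfactors} with $\zeta=\frac12$, and put
\[
\cU=\begin{pmatrix}X&-Y&\\&X&\ddots\\&&\ddots\end{pmatrix},\qquad
\mathcal E=\diag(\zeta^n\Theta^T\Delta)_{n\ge0},\qquad
\cA_R'=-\mathcal E^{-1}\cU\cU^T\mathcal E.
\]
In terms of \eqref{blocks}, $\cA_R'$ has superdiagonal blocks $C$, subdiagonal blocks $A$,
and all diagonal blocks equal to $B$. It is a tame generator whose row sums at level $0$
are $-A\e<0$. Since $\|X^{-1}Y\|<1$, a Neumann series shows that $\cU$ has a bounded upper
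block triangular inverse on $\ell^2$. In particular,
\begin{equation}\label{green}
\bigl((\cU\cU^T)^{-1}\bigr)_{00}=X^{-2}.
\end{equation}

\begin{proposition}\label{propULunique}
If a UL transform $\widetilde\cA$ of $\cA_R'$ is an irreducible nonconservative QBD
generator, then $\widetilde\cA=-\cS^{-1}\cU^T\cU\cS$ for a block diagonal $\cS$ with
invertible blocks.
\end{proposition}

\begin{proof}
Put $\cJ=\cU\cU^T$. Absorbing $\mathcal E$ and the sign into the factors, we have $\cJ=PQ$
and $-\widetilde\cA=QP$, with $P$ upper and $Q$ lower block bidiagonal. The truncations of
$QP$ are nonsingular M-matrices. So $P_{nn}$ and $Q_{nn}$ are invertible, and the Schur
complements $Q_{nn}P_{nn}$ are nonsingular M-matrices.

We first show that $\widetilde\cA$ has bounded rates. Let $\alpha_n=\tr(Q_{nn}P_{nn})$,
$\beta_0=0$ and $\beta_{n+1}=\tr(Q_{n+1,n}P_{n,n+1})$. Then $\alpha_n>0$, and
$\beta_{n+1}\ge0$ because
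\[
Q_{n+1,n}P_{n,n+1}=\widetilde\cA_{n+1,n}(Q_{nn}P_{nn})^{-1}\widetilde\cA_{n,n+1}\ge0.
\]
The sum $\alpha_n+\beta_{n+1}=\tr\cJ_{nn}$ does not depend on $n$. Hence
$-\tr\widetilde\cA_{nn}=\alpha_n+\beta_n$ is bounded.

The transition function of $\widetilde\cA$ is therefore given by the exponential series.
From $(QP)^{j+1}=Q\cJ^jP$ we obtain
\[
(e^{t\widetilde\cA})_{00}=I-Q_{00}\Bigl(\int_0^te^{-s\cJ}\,ds\Bigr)_{00}P_{00}.
\]
An irreducible nonconservative chain is transient, so the left side tends to $0$ as
$t\to\infty$. By \eqref{green}, $Q_{00}X^{-2}P_{00}=I$, that is, $P_{00}Q_{00}=X^2$.

Put $D_n=P_{nn}Q_{nn}$. The equation $\cJ=PQ$ gives
\begin{gather*}
P_{n,n+1}Q_{n+1,n+1}=-YX,\qquad P_{n+1,n+1}Q_{n+1,n}=-XY^T,\\
X^2+YY^T=D_n+YXD_{n+1}^{-1}XY^T.
\end{gather*}
Since $Y$ is invertible, induction gives $D_n=X^2$ for all $n$. With $S_n=X^{-1}P_{nn}$ it
follows that $P=\cU\cS$ and $Q=\cS^{-1}\cU^T$.
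\end{proof}

\begin{theorem}\label{thmUL}
The generator $\cA_R'$ has a UL transform that is an irreducible nonconservative QBD
generator if and only if $R$ is immortal. Consequently, for the $d$ of
Theorem~\ref{thmLU}, it is undecidable whether a tame generator with $d$ phases has such a
transform.
\end{theorem}

\begin{proof}
The matrix $-\cS^{-1}\cU^T\cU\cS$ has subdiagonal blocks $S_{n+1}^{-1}NS_n$ and
superdiagonal blocks $S_n^{-1}N^TS_{n+1}$. If a transform as in the statement exists, then
Proposition~\ref{propULunique} gives an infinite chain for $N$. So $R$ is immortal by
Proposition~\ref{propsingle}(a).

Conversely, let $R$ be immortal. Take $S_n=V_n$ from Proposition~\ref{propsingle}(b), and
put $\cJ'=\cS^T\cU^T\cU\cS$. The diagonal blocks of $\cU^T\cU$ are $X^2$ and $X^2+Y^TY$, so
$-\cJ'$ is Metzler and irreducible by Proposition~\ref{propfactors}(4). The operator $\cJ'$
is bounded and positive definite, with bounded inverse. For $c>\|\cJ'\|$ we thus have
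\[
(\cJ')^{-1}=\sum_{j\ge0}c^{-j-1}(cI-\cJ')^j>0.
\]
Let $\phi$ be the first column of this inverse. Then $-\diag(\phi)^{-1}\cJ'\diag(\phi)$ is
an irreducible Metzler UL transform of $\cA_R'$. Its first row sum is negative and all the
others vanish.
\end{proof}

\section{Examples}\label{sec6}

The number of phases in Theorem~\ref{thmLU} is large, but admissible LU factorizations can
fail to exist as soon as $d=2$.

\begin{proposition}\label{proptwo}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.35in]
\item The irreducible, conservative, nonreversible generator with blocks
\[
A=I,\quad C=\begin{pmatrix}1&2\\0&1\end{pmatrix},\quad
B=\begin{pmatrix}-5&1\\1&-3\end{pmatrix},\quad
B_0=\begin{pmatrix}-2&1\\1&-2\end{pmatrix}
\]
has no Metzler LU transform.
\item Consider the reversible process formed by a conservative $M/M/1$ queue with arrival
rate $\lambda$ and service rate $\mu$, and an independent two-state phase that flips at
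rate $\theta/2>0$. If $\lambda+\theta>\mu$, none of its LU transforms is an irreducible
generator.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first diagonal block of any LU transform is similar to
\[
B_0+B_0^{-1}AC=-\frac13\begin{pmatrix}8&2\\-2&10\end{pmatrix}.
\]
Its eigenvalues are $-3\pm\mathrm i/\sqrt3$, whereas a $2\times2$ Metzler matrix has real
eigenvalues.

(b) In the basis $(1,1)^T,(1,-1)^T$, the generator is $\cA_0\oplus(\cA_0-\theta I)$, where
$\cA_0$ is the $M/M/1$ generator. The pivots of $-\cA_0$ all equal $\lambda$. Those of
$\theta I-\cA_0$ satisfy
\[
\delta_0=\lambda+\theta,\qquad\delta_{n+1}=\lambda+\mu+\theta-\lambda\mu/\delta_n.
\]
They increase strictly and exceed $\max\{\lambda,\mu\}$. The direct sum of the two scalar
transforms has
\[
\widehat A_n\widehat C_{n+1}=\lambda\mu\diag(1,\delta_{n+1}/\delta_n),\qquad
\widehat B_n=-\diag(\lambda+\mu,\ \delta_n+\lambda\mu/\delta_n),
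\]
where $\delta_n+\lambda\mu/\delta_n>\lambda+\mu$. After normalization, the powers of
$\widehat A_n\widehat C_{n+1}$ converge to $\diag(0,1)$, and $e^{t\widehat B_n}$ converges
to $\diag(1,0)$. If conjugation by $\cS$ gives a Metzler matrix, conjugation by $S_n$ makes
both projections nonnegative. Their sum is $I$, so both are then diagonal. Thus each $S_n$
only rescales and permutes the coordinates, and the transform is reducible.
\end{proof}

The conservative $M/M/1$ queue has a level-independent LU transform, namely its dual
process \cite[Section~3]{AD}. A tame generator may instead force its transforms to be
aperiodic.

\begin{proposition}\label{propaper}
There is a tame, conservative, positive recurrent generator that has an LU transform which
is a QBD generator, but has no Metzler LU transform whose blocks are eventually periodic
in the level.
\end{proposition}

\begin{proof}
Take $\cA_{R,2}$ for the following rescaling of Kari's map \cite{Kar}:
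\[
R=\{(\xi,2\xi):\tfrac13\le\xi\le\tfrac12\}\cup\{(\xi,\tfrac23\xi):\tfrac12\le\xi\le1\}.
\]
Every point of $[\frac13,1]$ has a successor in this interval, so $R$ is immortal and
Theorem~\ref{thmLU}(a) applies. No path returns to its starting point, since $2^i\ne3^j$
for $i\ge1$.

Suppose that the blocks \eqref{hatblocks} of a Metzler transform eventually have period
$l$. We may assume that $r+1$ divides $l$. Fix a large $n$. By the proofs in
Section~\ref{sec3}, the cones $K_n,K_{n+r+1},\ldots,K_{n+l}$ determine marked vectors in
the first copy of $W$ inside the range of $E_1$, and these give a path of $R$. It suffices
to show that the first and last marked vectors $u,u'$ satisfy $x(u)=x(u')$.

The matrix $\Phi=S_{n+l}S_n^{-1}$ maps $K_n$ onto $K_{n+l}$. Give $N$ degree $1$ and $N^T$
degree $-1$. By \eqref{hatblocks}, $\Phi$ commutes with every product of these matrices
that has degree $0$ and, read as a walk starting at level $n$, stays in the periodic
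range. The formulas in the proof of Proposition~\ref{propsingle} express each of
$E_1,\ldots,E_b$ as a limit of multiples of such products, with walks of bounded range.
Multiplying the matrices $E_jNE_{j+1}$, their transposes and $E_iNE_{i+r+2}$, we can place
$M_i$ in block position $(1,1)$. The degree is $(i-1)+1-(i+r+1)=-(r+1)$ for every $i$. So
$\Phi$ commutes with each $M_i^TM_j$ placed in that position. Hence it restricts to an
invertible map of $W$ that commutes with all members of $\mathcal M_0$.

On $W$, the map $\Phi$ commutes with translations, so $\e^T\Phi=\varphi\e^T$ for some
$\varphi\ne0$. Consequently $\e^TM\Phi=\varphi\e^TM$ for every $M$ in the linear span of
$\mathcal M_0$. Apply this to $\e(\e+2c_{g_i})^T$, and to
$M_f-M_{-f}=2(\e c_{a_j}^T-c_{a_j}\e^T)$ with $f=x_j-x_j'$. Since $\e^Tc_{a_j}=0$, we get
$c_a^T\Phi=\varphi c_a^T$ for $a=g_i$ and $a=a_j$. Thus $\Phi u/\varphi$ lies in $W_1$ and
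has the same values of $\rho$ and $x$ as $u$. Its translates generate the image cone up to
sign, so it is the marked vector $u'$. The path returns to its starting point, which is
impossible.
\end{proof}

\section{Concluding remarks}\label{sec7}

For one phase, \cite{AD} reduces the positivity of a Darboux transform to explicit
inequalities. For a sufficiently large fixed number of phases, Theorems~\ref{thmLU}
and~\ref{thmUL} exclude every criterion that can be evaluated by an algorithm, in the LU
case and in the irreducible nonconservative UL case. Reversibility, constant rates and
nonsingular blocks do not help. An effective block theory must therefore restrict the
number of phases, the structure of the blocks, or the permitted changes of basis.

Several cases are not settled here. Our construction gives $d$ of the order of
$2\cdot10^5$, and we do not know the least $d$ for which the problem is undecidable. For
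$d=2$ every closed pointed convex cone with nonempty interior is simplicial, and the
results of \cite{RSS} on $2\times2$ matrices may lead to a criterion. We have not treated
conservative UL transforms, whose spectral matrix may acquire a mass at the origin, or the
discrete-time problem of \cite{GdI2}, in which both factors must be stochastic.

\end{document}
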